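# Strong Duality for Constrained Average-Reward Intermittently Observable MDPs without Recurrence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite Markov decision process (MDP) whose state is observed intermittently has a countable belief space, so its linear programs (LPs) are infinite dimensional. Avrachenkov, Dhiman and Kavitha proved strong duality for the average-reward LP when the underlying MDP is recurrent. We remove this assumption. For every finite MDP and any finite number of constraints, we give an LP that describes exactly the achievable long-run frequencies, is solvable whenever it is feasible, and has no duality gap. No Slater condition is needed, and the result extends to all revealing partially observable MDPs. We determine when a reduced form of the dual is solvable. For the full unconstrained dual, we show that $\varepsilon$-optimal solutions of size $O(\varepsilon^{-\kappa})$ exist, with an explicit exponent that cannot be improved. We also characterize the models for which the original LP remains exact. A two-state wireless example shows that the classical multichain LP can be infeasible on the belief space.

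## I. Introduction

Linear programming is the standard tool for MDPs with long-run average constraints [1], [2]. When the state is sent to the controller over a lossy channel, the model becomes an intermittently observable MDP (IOMDP), studied for discounted rewards in [3]. Decisions then depend on a belief about the state. There are infinitely many beliefs, so neither solvability of the LP nor absence of a duality gap is automatic.

Avrachenkov, Dhiman and Kavitha [4] treated IOMDPs with one average constraint. Assuming that the underlying MDP is recurrent, they showed that the belief MDP is unichain and that strong duality holds. Recurrence excludes absorbing failures, irreversible decisions, and even an action that holds the system in its current state. The multichain case is posed in [4] as a direction for future work.

For finite, fully observed MDPs, the multichain case is solved by the LP of Hordijk and Kallenberg [5], [6]. Brázdil et al. [7] realize its solutions by policies that switch once between two stationary rules, and Yu, Baek and Lee [8] study Lagrangian duality in the weakly communicating case. Hordijk and Lasserre [9] extend the multichain LP to countable spaces and give sufficient conditions for strong duality. This route does not work for IOMDPs, because the classical LP is infeasible already for the two-state example of [4] (Section V-A). Other duality results concern discounted constraints [10], optimize over the initial distribution as well as the policy [11], or characterize the unconstrained value [12].

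IOMDPs belong to the class of revealing partially observable MDPs (POMDPs) [13]. For this class, Asadi, Chatterjee, Lurie and Saona [14] prove that a single reachability or parity objective admits an optimal policy. The closest work without recurrence is by Asadi, Chatterjee and Lurie [15], who show that approximating the unconstrained average-reward value is EXPTIME-complete. They decompose the belief supports into end components, show that the value within a component is constant, and reduce the problem to committing to a component. We use a decomposition of the same kind. To our knowledge, constrained optimality and LP duality have not been established for this class.

Specifically, we prove the following for every finite revealing POMDP, and hence for every IOMDP.

1. A modified multichain LP describes exactly the achievable long-run frequencies, and these form a compact set (Theorem 1). The modification is to match the transient flow to the long-run law of the *hidden state*, instead of the law of the belief.
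2. There is no duality gap, for any number of constraints and any budgets. Every feasible problem has an optimal policy that switches once between two stationary rules. A reduced dual is solvable exactly when the value has finite slope in the budgets (Theorems 2 and 3).
3. The full unconstrained dual has $\varepsilon$-optimal solutions of size $O(\varepsilon^{-\kappa})$. For an IOMDP with observation probability $\rho<1$ and least positive transition probability $p$, the exponent is $\kappa=\log p/\log(1-\rho)$ (Theorem 2).
4. The LP of [4] is exact for all rewards and initial states if and only if the decomposition has one class. This condition is strictly weaker than weak communication (Theorem 4).

Finally, examples show that the exponent is sharp, that a Lagrange multiplier may fail to exist even under recurrence, and that the revealing property cannot be dropped.

## II. Constrained Finite MDP Model

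A constrained MDP is a tuple $(\mathcal S,\mathcal A,P,r,c,B)$. Here $P_a$ is the transition matrix of action $a$, $r(s,a)\in\mathbb R$ is the reward, $c(s,a)\in\mathbb R^d$ is a vector of costs, and $B\in\mathbb R^d$ is a vector of budgets. Our only assumption on the MDP is the following.

**A.1** *The sets $\mathcal S$ and $\mathcal A$ are finite.*

With the constraint read componentwise, the problem is

$$
\sup_\pi\ \liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,r(s_t,a_t)
\quad\text{subject to}\quad
\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,c(s_t,a_t)\le B. \tag{1}
$$

For later comparison we recall three conditions, each weaker than the one before [1]. The MDP is *recurrent* if every deterministic stationary policy induces an irreducible chain. It is *unichain* if every such policy induces one recurrent class. It is *weakly communicating* if some set of mutually reachable states is closed under all actions, and the other states are transient under every stationary randomized policy.

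## III. IOMDP Model

After each transition the controller receives a signal from a finite disjoint union $\mathcal S\cup\mathcal Z_0$. The dynamics are given by the matrices

$$
M_{a,z}(s,s')=\Pr(s_{t+1}=s',\ z_{t+1}=z\mid s_t=s,\ a_t=a),\qquad \sum_zM_{a,z}=P_a .
$$

A signal $j\in\mathcal S$ is called a *report*. Reports are correct, that is, $M_{a,j}(s,s')=0$ for $s'\ne j$. We assume the revealing property of [13], [14].

**A.2** *If $P_a(s,j)>0$, then $M_{a,j}(s,j)>0$.*

This assumption concerns only the channel. The IOMDP of [3], [4], which we call the *erasure model*, has $\mathcal Z_0=\{?\}$, $M_{a,?}=(1-\rho)P_a$ and $M_{a,j}(s,j)=\rho P_a(s,j)$ with $\rho\in(0,1]$. It satisfies A.2 for every $P$. Assumption A.2 also allows state- and action-dependent losses and noisy side information.

In general, put
$$\rho=\min_{s,a}\sum_{j\in\mathcal S}M_{a,j}(s,j)>0,\qquad \theta=1-\rho .$$
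If $\theta>0$, define $p\in(0,1]$ by letting $p\theta$ be the least positive entry of the matrices $M_{a,z}$ with $z\in\mathcal Z_0$, and set $\kappa=\log p/\log\theta$. In the erasure model this $p$ is the least positive transition probability. If $\theta=0$, set $p=1$ and $\kappa=0$.

### A. Belief MDP

Beliefs are probability row vectors on $\mathcal S$, and the unit vectors $e_i$ are the *pure* beliefs. Let $\mathcal B$ be the countable set generated from the pure beliefs by the updates $b\mapsto bM_{a,z}/\|bM_{a,z}\|_1$. The belief kernel is

$$
Q(b'\mid b,a)=\sum_{z:\ bM_{a,z}\neq0}\|bM_{a,z}\|_1\ \mathbf 1\Big\{b'=\frac{bM_{a,z}}{\|bM_{a,z}\|_1}\Big\}. \tag{2}
$$

The *age* $\eta(b)$ is the least number of updates that produce $b$ from a pure belief. Let $\mu(b)$ be the least positive entry of $b$. A signal in $\mathcal Z_0$ has probability at most $\theta$, so induction on the age gives

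$$
\mu(b)\ge p^{\eta(b)}. \tag{3}
$$

The initial belief $b_0$ has an arbitrary law $\beta$ on $\mathcal B$, and $s_0$ is drawn from $b_0$. A *policy* chooses $a_t$ as a measurable function of $(\omega,b_0,z_1,\dots,z_t)$, where $\omega$ is an independent random seed. These variables generate a $\sigma$-field $\mathcal F_t$, given which $s_t$ has law $b_t$. A policy is *stationary* if it draws each action from a distribution that depends only on the current belief.

Define the frequencies $x_T(b,a)=\frac1T\sum_{t<T}\Pr(b_t=b,a_t=a)$. With $R(b,a)=\sum_sb(s)r(s,a)$ and $C(b,a)=\sum_sb(s)c(s,a)$, problem (1) becomes

$$
\sup_\pi\ \liminf_T\langle x_T,R\rangle\quad\text{subject to}\quad\limsup_T\langle x_T,C\rangle\le B. \tag{4}
$$

Our results hold for arbitrary bounded functions $R$ and $C$ on $\mathcal B\times\mathcal A$. For $x\in\ell^1_+(\mathcal B\times\mathcal A)$, define three measures on $\mathcal B$ by

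$$
\bar x(b)=\sum_ax(b,a),\qquad xQ(b')=\sum_{b,a}x(b,a)Q(b'\mid b,a),\qquad \hat x(e_i)=\sum_b\bar x(b)\,b(i),
$$

with $\hat x=0$ off the pure beliefs. Thus $\hat x$ is the law of the hidden state under $x$. For bounded $g:\mathcal B\to\mathbb R$, write

$$Qg(b,a)=\sum_{b'}Q(b'\mid b,a)g(b'),\qquad \hat g(b)=\sum_ib(i)g(e_i),$$

so that $\langle\hat x,g\rangle=\langle\bar x,\hat g\rangle$. We need the following definitions.

- **Classes.** A nonempty set $E\subseteq\mathcal S$ is *sustainable* if, for all $i,j\in E$, some policy started at $e_i$ keeps the state in $E$ forever almost surely and receives report $j$ with positive probability. By concatenating policies at a report, the union of two intersecting sustainable sets is sustainable. Hence the maximal sustainable sets $E_1,\dots,E_m$, called *classes*, are disjoint. They play the role of the maximal end components in [15]. By A.2, a closed communicating class of the matrix $|\mathcal A|^{-1}\sum_aP_a$ is sustainable. It is maximal because no other state can be reached from it. We number the classes so that $E_1$ is of this kind.

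- **Safe pairs.** A pair $(b,a)$ is *$E$-safe* if some policy that starts at $b$ with action $a$ has $s_t\in E$ for all $t\ge0$ almost surely. Let $\mathcal K_k$ be the set of $E_k$-safe pairs, $\mathcal K=\bigcup_k\mathcal K_k$, and $\mathcal B_k$ the set of beliefs occurring in $\mathcal K_k$. Beliefs in $\mathcal B_k$ are supported in $E_k$, and $e_i\in\mathcal B_k$ for $i\in E_k$. On $\mathcal B_k$, the policy $\sigma_k$ chooses uniformly among the $E_k$-safe actions.

- **Flow equations.** Let $\mathcal I$ be the set of probability vectors $x$ with $\bar x=xQ$. Let $\mathcal X(\beta)$ be the set of $x$ for which some $y$ satisfies
$$
\bar x=xQ,\qquad \hat x+\bar y=\beta+yQ,\qquad x,y\in\ell^1_+(\mathcal B\times\mathcal A). \tag{5}
$$
Summing the second equation shows that $\mathcal X(\beta)\subseteq\mathcal I$. The equations of [5] have $\bar x$ in place of $\hat x$, and the two systems agree when $\rho=1$.

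- **One-switch policy** (cf. [7]). Let $\pi_x(a\mid b)=x(b,a)/\bar x(b)$, arbitrary where $\bar x(b)=0$, and define $\pi_y$ likewise. Given a solution of (5), at belief $b$ the policy switches with probability $\hat x(b)/(\hat x(b)+\bar y(b))$, and otherwise plays $\pi_y$. From the step at which it switches, it plays $\pi_x$ forever.

**Theorem 1 [Multichain structure].** *Assume A.1–2. There is a constant $L\ge1/\rho$, depending only on the matrices $M_{a,z}$, such that the following hold for every $\beta$.*

*(i) Membership of $(b,a)$ in $\mathcal K_k$ depends only on $a$ and the support of $b$. All successors of a pair in $\mathcal K_k$ lie in $\mathcal B_k$. Under $\sigma_k$, from any $b\in\mathcal B_k$, any given report $j\in E_k$ arrives in expected time at most $L$.*

*(ii) Under every policy,*
$$
\mathbb E\sum_{t\ge0}\mu(b_t)\,\mathbf 1\{(b_t,a_t)\notin\mathcal K\}\le L. \tag{6}
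$$
*In particular, every $x\in\mathcal I$ vanishes outside $\mathcal K$.*

*(iii) If $(x,y)$ solves (5), its one-switch policy switches almost surely, at a belief with law $\hat x$, and $x_T\to x$ in $\ell^1$. Moreover, $\hat x(\Gamma)=\bar x(\Gamma)$ for each recurrent class $\Gamma$ of $\pi_x$ in the support of $\bar x$.*

*(iv) Under every policy, $(x_T)$ is relatively compact in $\ell^1$ and its limit points lie in $\mathcal X(\beta)$. The set $\mathcal X(\beta)$ is convex and compact, and each of its points satisfies (5) with some $y$ such that $\|y\|_1\le L$.*

*(v) If $m=1$, then $\mathcal X(\beta)=\mathcal I$, and (6) holds without the factor $\mu(b_t)$.*

**Proof.** See the Appendix. $\square$

Parts (iii) and (iv) identify the control problem with an LP. Parts (i) and (ii) will supply the dual variables.

## IV. Strong Duality

### A. Unconstrained IOMDPs

The primal LP is

$$
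\sup\ \langle x,R\rangle\quad\text{subject to (5)}. \tag{7}
$$

Its dual, over bounded functions $g,h$ on $\mathcal B$, is

$$
\inf\ \langle\beta,g\rangle\quad\text{subject to}\quad g(b)\ge Qg(b,a),\qquad \hat g(b)+h(b)\ge R(b,a)+Qh(b,a). \tag{8}
$$

In the *full dual*, both inequalities are imposed for all $(b,a)$. In the *reduced dual*, the second is imposed only for $(b,a)\in\mathcal K$. By Theorem 1(ii), the deleted inequalities correspond to primal variables that vanish at every feasible point. Let $g^*(b)$ denote the optimal average reward from $b$.

**Theorem 2 [Strong duality].** *Assume A.1–2.*

*(i) The primal (7) and the reduced dual are solvable. Their values, the value of the full dual, and the optimal average reward from $\beta$ all equal $\langle\beta,g^*\rangle$.*

*(ii) Some stationary policy is average optimal from every initial belief.*

*(iii) There is a constant $L'$, depending only on the matrices $M_{a,z}$, with the following property. If $\|R\|_\infty\le1$ and $0<\varepsilon\le1$, then the full dual has a feasible point $(g^*+\varepsilon,h_\varepsilon)$ with $\|h_\varepsilon\|_\infty\le L'\varepsilon^{-\kappa}$.*

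**Proof.** By scaling, assume $\|R\|_\infty\le1$.

*Part (i).* By Theorem 1(iii)–(iv), the primal is solvable and its value is the optimal average reward from $\beta$. If $(x,y)$ is feasible, then $x$ is carried by $\mathcal K$ and $\langle x,Qh\rangle=\langle\bar x,h\rangle$. Every feasible point of the reduced dual therefore satisfies

$$
\langle x,R\rangle\le\langle\hat x,g\rangle=\langle\beta,g\rangle+\langle y,Qg\rangle-\langle\bar y,g\rangle\le\langle\beta,g\rangle. \tag{9}
$$

We construct $h$ by the usual vanishing-discount argument within each class. Let $V_\alpha$ be the $\alpha$-discounted value on $\mathcal B_k$ when only pairs in $\mathcal K_k$ are allowed. Note that $(1-\alpha^t)\|V_\alpha\|_\infty\le t$. Playing $\sigma_k$ until report $j$ gives
$$V_\alpha(b)\ge V_\alpha(e_j)-2L\qquad(j\in E_k).$$
Stopping an optimal policy at the first report gives
$$V_\alpha(b)\le\max_{j\in E_k}V_\alpha(e_j)+2/\rho .$$
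So the oscillation of $V_\alpha$ is at most $4L$.

Fix $j\in E_k$. Along some sequence $\alpha\uparrow1$, the numbers $(1-\alpha)V_\alpha(e_j)$ converge to some $\psi_k\in[-1,1]$, and $V_\alpha-V_\alpha(e_j)$ converges pointwise to some $h$. Each pair has finitely many successors, so the discounted Bellman equation yields

$$
\psi_k+h(b)=\max_{a:\,(b,a)\in\mathcal K_k}\{R(b,a)+Qh(b,a)\},\qquad b\in\mathcal B_k. \tag{10}
$$

Set $h=0$ outside $\bigcup_k\mathcal B_k$, so that $\|h\|_\infty\le4L$. A policy attaining the maximum in (10) earns $\psi_k$. Hence both $g^*\ge\psi_k$ and $\widehat{g^*}\ge\psi_k$ on $\mathcal B_k$. Playing $a$ and continuing almost optimally shows that $g^*\ge Qg^*$. Thus $(g^*,h)$ is feasible for the reduced dual.

Playing almost optimally from each $b_0$ and using Fatou's lemma shows that $\langle\beta,g^*\rangle$ is at most the primal value. By (9), the two are equal. The assertion about the full dual follows from (9) and part (iii).

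*Part (ii).* Take $\beta$ with full support and an optimal $(x,y)$. Let $\pi$ play $\pi_x$ on the support of $\bar x$ and $\pi_y$ elsewhere. Let $\tau$ be the hitting time of that support. By Theorem 1(iii), the one-switch policy agrees with $\pi$ before $\tau$, and switches at a finite time no earlier than $\tau$. In particular, $\tau<\infty$ almost surely.

Let $\gamma_\Gamma$ be the average reward of $\pi_x$ on a recurrent class $\Gamma$ in the support. The function $g^*$ is bounded and superharmonic for this recurrent chain, so it is constant on $\Gamma$. This constant is at least $\gamma_\Gamma$. Optional stopping under the one-switch policy gives

$$
\langle\beta,g^*\rangle=\langle x,R\rangle=\sum_\Gamma\hat x(\Gamma)\gamma_\Gamma\le\langle\hat x,g^*\rangle\le\mathbb E\,g^*(b_\tau)\le\langle\beta,g^*\rangle .
$$

Hence $g^*=\gamma_\Gamma$ on every such $\Gamma$, and $\pi$ earns $\mathbb E\,g^*(b_\tau)=\langle\beta,g^*\rangle$. From each $b$, its average reward exists as a limit and is at most $g^*(b)$. Since $\beta$ has full support, $\pi$ is optimal from every $b$.

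*Part (iii).* Let $f(b)\in[0,L]$ be the supremum over policies of the left side of (6), started at $b$. Then
$$f(b)-Qf(b,a)\ge\mu(b)\,\mathbf 1\{(b,a)\notin\mathcal K\}.$$

For $n\ge1$, put $\varphi(b)=\theta^{(n-\eta(b))^+}$. A report resets the age to zero. The other signals have total probability at most $\theta$ and increase the age by at most one. Therefore
$$Q\varphi(b,a)\le\theta^n+\varphi(b)-\rho\,\mathbf 1\{\eta(b)\ge n\}.$$

By (3), the function $F=p^{-n}f+\varphi/\rho$ satisfies, for all $(b,a)$,

$$
\theta^n/\rho+F(b)-QF(b,a)\ge\mathbf 1\{(b,a)\notin\mathcal K\}. \tag{11}
$$

The pair $(g^*,h)$ satisfies the second inequality of (8) on $\mathcal K$, and violates it elsewhere by at most $c_0=2+8L$. Take the least $n\ge1$ with $c_0\theta^n/\rho\le\varepsilon$, and set $h_\varepsilon=h+c_0F$. By (11), $(g^*+\varepsilon,h_\varepsilon)$ is feasible for the full dual.

If $\theta>0$, minimality of $n$ gives $p^{-n}=\theta^{-n\kappa}\le(c_0/(\rho\theta\varepsilon))^\kappa$. If $\theta=0$, then $p^{-n}=1$. The bound on $h_\varepsilon$ follows. $\square$

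**Corollary 1 [Finite horizons].** *For every policy, every $\beta$ and every $T\ge1$,*
$$\min_{x\in\mathcal X(\beta)}\|x_T-x\|_1\le(1+2L')\,T^{-1/(1+\kappa)}.$$

**Proof.** Let $\|R\|_\infty\le1$. Since $g^*\ge\psi_k$ on $\mathcal B_k$, the preceding proof also gives $g^*+\varepsilon+h_\varepsilon\ge R+Qh_\varepsilon$ at all pairs. Sum this along the process and use $\mathbb E\,g^*(b_t)\le\langle\beta,g^*\rangle$. We obtain
$$\langle x_T,R\rangle-\max_{x\in\mathcal X(\beta)}\langle x,R\rangle\le\varepsilon+2L'\varepsilon^{-\kappa}/T .$$
Take $\varepsilon=T^{-1/(1+\kappa)}$. By the Hahn–Banach theorem, the supremum of the left side over $R$ is the distance from $x_T$ to the convex set $\mathcal X(\beta)$. $\square$

### B. Constrained IOMDPs

The primal LP for (4) is

$$
V(B)=\sup\ \langle x,R\rangle\quad\text{subject to (5) and }\ \langle x,C\rangle\le B, \tag{12}
$$

with $V(B)=-\infty$ if it is infeasible. Its dual, over bounded $g,h$ and $\lambda\in\mathbb R^d_+$, is

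$$
\inf\ \langle\beta,g\rangle+\lambda\cdot B\quad\text{subject to}\quad g\ge Qg,\qquad \hat g+h\ge R-\lambda\cdot C+Qh. \tag{13}
$$

The full and reduced versions are defined as before. The following is our main result.

**Theorem 3 [Strong duality for constrained IOMDPs].** *Assume A.1–2, and let $\beta$, $d$ and $B$ be arbitrary.*

*(i) Problem (4) is feasible if and only if (12) is. In that case both have value $V(B)$, the LP (12) is solvable, and the one-switch policy of any optimal solution is optimal among all policies.*

*(ii) There is no duality gap: the full and reduced duals (13) both have value $V(B)$.*

*(iii) If (12) is feasible, the reduced dual is solvable if and only if*
$$
\lim_{t\downarrow0}\frac{V(B+t\mathbf 1)-V(B)}{t}<\infty. \tag{14}
$$
*This holds, in particular, if some policy satisfies all constraints strictly.*

**Proof.** *Part (i).* Consider a feasible policy. By Theorem 1(iv), its frequencies have a limit point $x\in\mathcal X(\beta)$. This point satisfies $\langle x,C\rangle\le B$, and $\langle x,R\rangle$ is at least the policy's reward. Conversely, Theorem 1(iii) realizes every feasible point of (12) by its one-switch policy. Compactness of $\mathcal X(\beta)$ gives a maximizer.

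*Part (ii).* The set $\{(\langle x,C\rangle,\langle x,R\rangle):x\in\mathcal X(\beta)\}$ is nonempty, convex and compact. The hypograph of $V$ is its sum with the cone $\mathbb R^d_+\times\mathbb R_-$. Hence $V$ is proper, concave and upper semicontinuous, and so it is the pointwise infimum of its affine majorants [16, Theorem 12.1].

The map $B'\mapsto v+\lambda\cdot B'$ majorizes $V$ exactly when $\lambda\ge0$ and $v\ge\langle x,R-\lambda\cdot C\rangle$ for all $x\in\mathcal X(\beta)$. Therefore

$$
V(B)=\inf_{\lambda\ge0}\Big\{\lambda\cdot B+\max_{x\in\mathcal X(\beta)}\langle x,R-\lambda\cdot C\rangle\Big\}. \tag{15}
$$

Apply Theorem 2(i) to the reward $R-\lambda\cdot C$. For fixed $\lambda$, the expression in braces is the minimum of the reduced dual and the infimum of the full dual over $(g,h)$.

*Part (iii).* It follows that the reduced dual is solvable exactly when the infimum in (15) is attained, that is, when $V$ has a supergradient at $B$. A supergradient implies (14).

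The converse is Gale's bounded-steepness argument [17]. Condition (14), monotonicity and concavity give a constant $c_1$ with $V(B')\le V(B)+c_1\|B'-B\|_\infty$ for all $B'$. Separate the hypograph of $V$ from the open convex set $\{(B',v):v>V(B)+c_1\|B'-B\|_\infty\}$. The separating hyperplane passes through $(B,V(B))$. It is not vertical, because the open set projects onto $\mathbb R^d$. It therefore defines a supergradient.

Finally, strict feasibility makes $V(B-t\mathbf 1)$ finite for some $t>0$, and concavity then gives (14). $\square$

The switch in part (i) cannot be avoided in general, since stationary policies need not be optimal for constrained multichain MDPs even when $\rho=1$ [6], [7].

### C. IOMDPs with a single class

Written for reward maximization and with $d$ constraints, the LPs of [4] are

$$
\begin{aligned}
&\sup\{\langle x,R\rangle:\ x\in\mathcal I,\ \langle x,C\rangle\le B\},\\
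&\inf\{\psi+\lambda\cdot B:\ \psi+h\ge R-\lambda\cdot C+Qh\ \text{ on }\mathcal B\times\mathcal A\},
\end{aligned} \tag{16}
$$

where $\psi\in\mathbb R$, $\lambda\ge0$ and $h$ is bounded.

**Theorem 4 [Range of validity of (16)].** *Assume A.1–2.*

*(i) If $m=1$, both programs in (16) have value $V(B)$ for every $\beta$. The dual is solvable when there are no constraints. For a feasible constrained problem, it is solvable exactly when (14) holds.*

*(ii) If $m\ge2$, there are a reward $r$ and an initial state for which the unconstrained primal in (16) has value $1$ and the control problem has value $0$.*

*(iii) If the underlying MDP is weakly communicating, then $m=1$. If it is unichain, then for any optimal $x$ in (16), the stationary policy $\pi_x$ is optimal for (4).*

**Proof.** *Part (i).* The primal assertion is Theorem 1(v). For the unconstrained dual, assume $\|R\|_\infty\le1$. Let $f_0(b)$ be the supremum over policies of the expected number of pairs outside $\mathcal K$ used from $b$. It is bounded by Theorem 1(v), and $f_0-Qf_0\ge\mathbf 1\{(b,a)\notin\mathcal K\}$.

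With $h$ and $c_0$ from the proof of Theorem 2, the pair $(\psi_1,h+c_0f_0)$ is feasible in (16). The reward $\psi_1$ is achievable from $\mathcal B_1$, so it is at most the primal value. Weak duality shows that this pair is optimal. The constrained assertions now follow from (15), as in Theorem 3.

*Part (ii).* Take $r(s,a)=\mathbf 1\{s\in E_2\}$ and start in $E_1$, which is closed under all actions. The control problem has value $0$. Any limit point of the frequencies of $\sigma_2$, started in $\mathcal B_2$, lies in $\mathcal I$ and has reward $1$.

*Part (iii).* Each $E_k$ is a recurrent class of the fully observed policy that chooses uniformly among the actions with $P_a(s,E_k)=1$. In a weakly communicating MDP, every class therefore lies in the closed communicating set. That set is sustainable, so $m=1$.

Under a stationary belief policy, the successive reports form a Markov chain on $\mathcal S$. By A.2, each closed class of this chain is closed in the underlying MDP under some choice of actions. If the MDP is unichain, there is only one such class. Some pure belief is then reached from every belief, and revisited, in bounded expected time. For the policy $\pi_x$, the unique stationary distribution is $\bar x$, and so $x_T\to x$ from every $\beta$. $\square$

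The condition $m=1$ is strictly weaker than weak communication. Take states $1,2,3$, with $3$ absorbing, and actions $1,2$. In state $i\in\{1,2\}$, action $i$ moves uniformly to $\{1,2\}$, and the other action moves to $3$. This MDP is not weakly communicating, but in the erasure model with $\rho<1$ its only class is $\{3\}$.

## V. Wireless Channel Application

Consider the erasure model with $0<\rho<1$ and the action-independent transition matrix used in [4]:

$$
P_W=\begin{bmatrix}0.7&0.3\\0.1&0.9\end{bmatrix}.
$$

Its stationary distribution is $(\gamma_1,\gamma_2)=(\frac14,\frac34)$. The beliefs are $b_{i,n}=e_iP_W^n$, and they are distinct because

$$b_{1,n}(1)=\tfrac14+\tfrac34(0.6)^n,\qquad b_{2,n}(1)=\tfrac14-\tfrac14(0.6)^n .$$

Every $x\in\mathcal I$ has $\bar x(b_{i,n})=\gamma_i\rho\theta^n$. Let $\beta$ be carried by the pure beliefs.

### A. The classical multichain LP is infeasible

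Suppose that $(x,y)$ satisfies (5) with $\bar x$ in place of $\hat x$. Then $x\in\mathcal I$. Let $Y_n$ be the mass of $y$ at age $n$. The second equation gives $\rho\theta^n+Y_n=\theta Y_{n-1}$ for $n\ge1$. Hence
$$Y_n=\theta^n(Y_0-n\rho),$$
which is negative for large $n$. The classical equations therefore have no solution, although this MDP is recurrent.

### B. A multiplier need not exist

Take $\mathcal A=\{0,1\}$, $r(s,a)=a$, $c(s,0)=0$, $c(1,1)=3$ and $c(2,1)=-1$. Then $C(b_{1,n},1)=3(0.6)^n$ and $C(b_{2,n},1)=-(0.6)^n$. Let $B$ be the least achievable cost,
$$B=-\frac{3\rho}{4(1-0.6\,\theta)} .$$
The only feasible $x$ uses action $1$ exactly at the beliefs $b_{2,n}$, so $V(B)=\frac34$.

Using action $1$ also at one belief $b_{1,n}$ adds $\frac14\rho\theta^n$ to the reward and $\frac34\rho\theta^n(0.6)^n$ to the cost. The ratio tends to infinity, so (14) fails. By Theorem 4(i), the dual in (16) is not solvable. Thus the dual solvability asserted in [4, Theorem 3(ii)] needs a qualification such as (14). The absence of a gap asserted there is unaffected.

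## VI. Sharpness of the Results

### A. The exponent $\kappa$

**Proposition 1.** *For every $\rho\in(0,1)$ and $p\in(0,\frac12]$, there is an erasure model with these parameters, three states, two actions and rewards in $[0,1]$, for which the following hold from $b_0=e_1$ with some $c_2,c_3>0$.*

*(i) For all large $T$, some policy has $\langle x_T,R\rangle\ge g^*(e_1)+c_2T^{-1/(1+\kappa)}$.*

*(ii) For all small $\varepsilon>0$, every $\varepsilon$-optimal feasible point of the full dual (8) has $\|h\|_\infty\ge c_3\varepsilon^{-\kappa}$. In particular, the full dual is not solvable.*

**Proof.** The actions are *wait* and *go*. Under wait, state $1$ stays with probability $p$ and otherwise moves to $2$, while state $2$ stays. Under go, state $2$ moves to $1$ with reward $1$, and state $1$ moves to $3$. State $3$ is absorbing and pays
$$\psi=\Big(\frac1\rho+\frac1{1-p}\Big)^{-1}$$
per step. All other rewards are zero. The classes are $\{1,2\}$ and $\{3\}$. In the former, go is safe only at $e_2$.

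Define $h_0(e_2)=0$, $h_0(e_3)=\psi-1$ and
$$h_0(u,1-u,0)=-\psi\Big(\frac1\rho+\frac{up}{1-p}\Big),\qquad 0<u\le1,$$
with $h_0=0$ elsewhere. Then $h_0(e_1)=\psi-1$ and $-1\le h_0\le0$. Substitution shows that $\psi+h_0=R+Qh_0$ on $\mathcal K$, except at $(e_2,\text{wait})$, where the left side is larger. By (9), $g^*(e_1)\le\psi$. Moving to state $3$ gives equality.

*Part (i).* Fix $n\ge1$. Keep a counter of the erased waits since the last report, the last go, or time $0$, whichever is latest. Play go after report $2$ or when the counter equals $n$, and wait otherwise.

Let $\xi_t$ be the belief of an observer who sees the signals and is also told when state $3$ is entered. It is a Markov chain on $e_2$, $e_3$ and the points $d_k=(p^k,1-p^k,0)$, $0\le k\le n$. Along this chain, the equality for $h_0$ holds except at $d_n$. There the reward plus the expected next value of $h_0$ exceeds $\psi+h_0(d_n)$ by
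$$(1-p^n)+(\psi-1)-\psi-h_0(d_n)\ge\psi-p^n .$$
Let $N_T$ be the expected number of visits to $d_n$ before time $T$. Summation gives

$$
T\langle x_T,R\rangle-T\psi\ge(\psi-p^n)N_T-1. \tag{17}
$$

We have $\Pr(s_T=3)=p^nN_T$. So either $N_T\ge p^{-n}/2$, or $\Pr(s_t\ne3)\ge\frac12$ for all $t\le T$. From any $\xi_t\ne e_3$, the chain is at $e_1$ at time $t+1$ or $t+2$ with probability at least $\rho/2$. From $e_1$, it reaches $d_n$ in $n$ steps with probability $\theta^n$. Therefore

$$
N_T\ge\min\Big\{\frac{p^{-n}}2,\ \frac{\rho\theta^n}4\Big\lfloor\frac{T-n-1}2\Big\rfloor\Big\}.
$$

Choose the largest $n$ with $(p\theta)^{-n}\le T$. Then $n\to\infty$, $n=O(\log T)$, and $T\theta^n\ge p^{-n}\ge p\,T^{\kappa/(1+\kappa)}$. Now (17) proves (i).

*Part (ii).* Let $(g,h)$ be feasible with $g(e_1)\le\psi+\varepsilon$. Each of $e_2$ and $e_3$ can be reached almost surely from $e_1$. Since $g\ge Qg$, optional stopping gives $g(e_2),g(e_3)\le g(e_1)$. Hence $\hat g\le\psi+\varepsilon$ everywhere. Summing the second inequality of (8) along the policy of part (i) yields
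$$2\|h\|_\infty\ge c_2T^{\kappa/(1+\kappa)}-\varepsilon T .$$
Take $T=\lfloor(c_2/(2\varepsilon))^{1+\kappa}\rfloor$. $\square$

In an erasure model, $\kappa>0$ forces $\rho<1$ and $p\le\frac12$. The exponents in Theorem 2(iii) and Corollary 1 are therefore sharp for every pair of erasure-model parameters with $\kappa>0$.

### B. The revealing property

It is not enough that some report arrives with probability at least $\rho$ at each step. The following example adapts the wait-and-commit construction recalled in [14, Example 1].

Take $\rho\in(0,1)$ and start in state $1$. In states $1$ and $2$, wait resets the state to $1$ and reports it with probability $\rho$. Otherwise the signal is erased, state $1$ moves uniformly to $\{1,2\}$, and state $2$ stays. Go sends $2$ to an absorbing state with reward $1$, and sends $1$ to an absorbing state with cost $1$. Both absorbing states are always reported. All other rewards and costs vanish, and $B=0$.

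State $2$ is never reported, so every go carries a positive risk and the constrained value is $0$. Playing go after $n$ consecutive erasures gives reward $1-2^{-n}$ at cost $2^{-n}$. The Lagrangian value is thus $1$ for every $\lambda\ge0$, and the duality gap equals $1$.

## VII. Conclusion

Strong duality for constrained average-reward IOMDPs needs no assumption on the chain structure, provided that the transient flow is matched to the law of the hidden state. The resulting LP is exact for all finite revealing POMDPs, and its solutions give optimal policies with one switch. Dual solvability can fail in two ways. Unsafe actions at old beliefs can force an unbounded bias, which the reduced dual avoids. The value can also have infinite slope in the budgets, which strict feasibility rules out.

## VIII. Future Work

The constant $L$ comes from a compactness argument, and we have not bounded it explicitly in terms of the model. It also remains open to characterize the models with $m\ge2$ whose full dual is solvable for every reward. A further question is which channels without A.2 still give a compact set of achievable frequencies.

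## IX. Appendix

**Proof of Theorem 1.** Let $1\le\tau_1<\tau_2<\cdots$ be the report times. They divide time into the *initial block* $[0,\tau_1)$ and the *regular blocks* $[\tau_n,\tau_{n+1})$. We use three facts.

**(F1)** Given the whole past, hidden states included, the next signal is a report with probability at least $\rho$. So the remaining length of a block has conditional mean at most $1/\rho$.

**(F2)** By A.2, for $t\ge1$, $\Pr(s_t=j)>0$ implies $\Pr(z_t=j)>0$.

**(F3)** If $\tau$ is an $(\mathcal F_t)$-stopping time with finite mean, the occupation measure $y(b,a)=\mathbb E\sum_{t<\tau}\mathbf 1\{b_t=b,a_t=a\}$ has mass $\mathbb E\tau$. By telescoping, $yQ-\bar y=\operatorname{Law}(b_\tau)-\operatorname{Law}(b_0)$.

The constant $L$ is the largest of $1/\rho$ and the bounds obtained below.

### Proof of part (i)

Let $N=2^{|\mathcal S|}$, and let $\delta$ be the least positive entry of all the matrices $M_{a,z}$.

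**Lemma 1.** *Whether $(b,a)$ is $E$-safe depends only on $a$ and the support of $b$. If it is not $E$-safe, every policy starting at $b$ with action $a$ satisfies*
$$\Pr(s_t\notin E\text{ for some }0\le t\le N)\ge\mu(b)\delta^N .$$

**Proof.** The supports of the successors of $(b,a)$ depend only on $a$ and the support of $b$. Let $W_0$ be the family of nonempty subsets of $E$. Let $W_{n+1}$ consist of the members of $W_0$ for which some action has all successor supports in $W_n$. These families decrease and $|W_0|\le N-1$, so $W_{N-1}=W_N=:W$.

If $b$ is supported in $E$ and all successor supports of $(b,a)$ lie in $W$, the controller can remain in $W$ forever. The pair is then $E$-safe.

Otherwise, fix the seed $\omega$. By induction on $n$, from a support outside $W_n$, some possible string of at most $n$ signals leads to a support not contained in $E$. So from $(b,a)$, some path of states and signals with at most $N$ transitions has positive probability and ends outside $E$. Its probability is at least $\mu(b)\delta^N$. Now average over $\omega$. $\square$

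The description through $W$ shows that successors of pairs in $\mathcal K_k$ lie in $\mathcal B_k$. By Lemma 1, a policy that keeps the state in $E_k$ almost surely uses only pairs in $\mathcal K_k$. Every finite history that has positive probability under such a policy therefore has positive probability under $\sigma_k$.

Since $E_k$ is sustainable, the reports under $\sigma_k$ form an irreducible Markov chain on the finite set $E_k$. By (F1), the expected time to any report $j\in E_k$ is at most a constant $H$, uniformly in $k$, $j$ and $b\in\mathcal B_k$.

### Proof of part (ii)

Partition $\mathcal S$ into *cells*: the classes, and the singletons of the remaining states. Let $\chi(s)$ be the unit vector indexed by the cell of $s$. Call $(s,a)$ an *exit* if $s$ lies in no class, or if $s\in E_k$ and $P_a(s,E_k)<1$. The state can change cell only at an exit.

A *plan* is a map $w$ from finite strings over $\mathcal Z_0$ to actions. It prescribes the play until the next report. For a block started in state $i$ with plan $w$, let $q(\cdot\mid i,w)$ be the law of the next report, and let $u(i,w)$ be the probability that the block contains an exit. Put

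$$
\Delta(i,w)=\sum_jq(j\mid i,w)\chi(j)-\chi(i),\qquad
\mathcal D=\operatorname{conv}\{\Delta(i,w):(i,w(\emptyset))\text{ is an exit}\}.
$$

Plans form a compact space in the product topology. By (F1), block lengths have uniformly geometric tails, so $q$ is continuous in $w$. Hence $\mathcal D$ is compact, possibly empty.

The next lemma is the key step. A block may contain an exit with arbitrarily small probability, but its displacement divided by that probability stays in a fixed compact convex set that avoids zero.

**Lemma 2.** *(a) If $u(i,w)=0$, then $\Delta(i,w)=0$. Otherwise $\Delta(i,w)\in u(i,w)\mathcal D$. (b) $0\notin\mathcal D$.*

**Proof.** (a) If the block contains no exit, the next report lies in the cell of $i$. Otherwise, let $\zeta$ be the time of its first exit. The state $s_\zeta$ is still in the cell of $i$. Given the states and signals up to $\zeta$, the rest of the block is a block from $s_\zeta$ with the shifted plan $w'(\cdot)=w(z_1\cdots z_\zeta\,\cdot)$. Its first pair is an exit. Thus
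$$\Delta(i,w)=\mathbb E\big[\mathbf 1\{\text{the block contains an exit}\}\,\Delta(s_\zeta,w')\big],$$
with $\Delta(s_\zeta,w')\in\mathcal D$. The claim follows because $\mathcal D$ is compact and convex.

(b) Suppose that a finite sum $\sum_l\alpha_l\Delta(i_l,w_l)$ vanishes, where all $\alpha_l>0$ and all $(i_l,w_l(\emptyset))$ are exits. Send flow $\alpha_lq(j\mid i_l,w_l)$ from the cell of $i_l$ to the cell of $j$. Flow is conserved at every cell, so every edge with positive flow lies on a directed cycle. The component containing the cell of $i_1$ is therefore strongly connected, no edge leaves it, and each of its cells has an outgoing edge. Let $U$ be the union of its cells.

Consider the following policy. At the start of a block in state $i\in U$, choose uniformly among the plans $w_l$ with $i_l=i$ and, if $i\in E_k$, the policy $\sigma_k$. Follow this choice until the next report. At least one choice is available at every $i\in U$.

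The reports form an irreducible chain on $U$, because the policies $\sigma_k$ connect the states within each class and the plans connect the cells. By (F2), the hidden state also stays in $U$. Hence $U$ is sustainable. Being a union of cells, it equals some class $E_k$.

From $e_{i_1}$, this policy plays $w_1(\emptyset)$ with positive probability and stays in $E_k$ almost surely. So $(i_1,w_1(\emptyset))$ is not an exit, a contradiction. $\square$

By strict separation, there is a vector $\Phi$ with $\Phi\cdot v\le-1$ for all $v\in\mathcal D$. Take $\Phi=0$ if $\mathcal D$ is empty. Let $L_0$ be the difference between the largest and smallest entries of $\Phi$. Lemma 2(a) gives $\Phi\cdot\Delta(i,w)\le-u(i,w)$ for every $(i,w)$.

Fix any policy. Its $n$th regular block starts at $i_n=s_{\tau_n}$ and follows an $\mathcal F_{\tau_n}$-measurable plan $w_n$. This gives the first relation below, and taking its inner product with $\Phi$ and telescoping gives the second:

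$$
\mathbb E\chi(i_{n+1})-\mathbb E\chi(i_n)=\mathbb E\Delta(i_n,w_n),\qquad\sum_{n\ge1}\mathbb E\,u(i_n,w_n)\le L_0. \tag{18}
$$

Call time $t$ *marked* if it lies in the initial block, or if an exit occurs in its block at or before $t$. By (F1) and (18),

$$
\mathbb E\,\#\{\text{marked times}\}\le(1+L_0)/\rho. \tag{19}
$$

Let $G_t$ be the event that one of $t,\dots,t+N$ is marked. We claim that
$$\Pr(G_t\mid\mathcal F_t)\ge\mu(b_t)\delta^N\quad\text{on }\{(b_t,a_t)\notin\mathcal K\}.$$

If there has been no report, or if the last report lies in no class, then $t$ is marked. Otherwise the last report lies in some $E_k$. By Lemma 1, with conditional probability at least $\mu(b_t)\delta^N$, the state is outside $E_k$ at some time in $[t,t+N]$. On that event, let $v+1$ be the first time after that report at which the state is outside $E_k$. Then $(s_v,a_v)$ is an exit and $v<t+N$. If $v\le t$, then $t$ is marked. If $v>t$, then $v$ is marked. This proves the claim.

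Summing over $t$ and using (19) proves (6) with the bound $(N+1)\delta^{-N}(1+L_0)/\rho$.

For $x\in\mathcal I$, run $\pi_x$ from $\bar x$. Every term in (6) then has the same expectation, which must be zero. Since $\mu>0$, $x$ vanishes outside $\mathcal K$.

### Proof of part (iii)

Put $v=\hat x+\bar y=\beta+yQ$. Up to the switch, the belief stays in $\{v>0\}$ and moves with the substochastic kernel
$$J(b,b')=\sum_ay(b,a)Q(b'\mid b,a)/v(b).$$
Since $v=\beta+vJ$, the expected visit counts $v'=\sum_{t\ge0}\beta J^t$ satisfy $v'\le v$. They are summable, so the switch occurs almost surely. The belief at the switch has law $v'\hat x/v\le\hat x$. Both sides are probability measures, so they are equal.

Next, $\bar x$ is a stationary distribution of the countable chain induced by $\pi_x$. Its support is therefore a disjoint union of closed positive recurrent classes $\Gamma$, and each restriction $x_\Gamma$ satisfies $\bar x_\Gamma=x_\Gamma Q$. From (2) we have $\sum_{b'}Q(b'\mid b,a)\,b'=bP_a$. Hence

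$$
\hat x_\Gamma(e_j)=\sum_{b,a}x_\Gamma(b,a)\,(bP_a)(j).
$$

If this is positive, A.2 gives $Q(e_j\mid b,a)>0$ for some pair with $x_\Gamma(b,a)>0$, and so $e_j\in\Gamma$. Thus $\hat x_\Gamma$ is carried by $\Gamma$, which proves $\hat x(\Gamma)=\bar x(\Gamma)$.

The policy therefore switches inside $\Gamma$ with probability $\bar x(\Gamma)$. By the ergodic theorem for positive recurrent chains, its frequencies on that event converge to $x_\Gamma/\bar x(\Gamma)$. Hence $x_T\to x$ pointwise, and in $\ell^1$ by Scheffé's lemma.

### Proof of part (iv)

There are finitely many beliefs of age less than $n$. By (F1), $\Pr(\eta(b_t)\ge n)\le\theta^n$ for $t\ge n$. Thus $x_T$ gives mass at most $\theta^n+n/T$ to ages $n$ and above, and $(x_T)$ is relatively compact in $\ell^1$. Its limit points lie in $\mathcal I$, since $\|\bar x_T-x_TQ\|_1\le2/T$. Likewise, every $x\in\mathcal I$ gives mass at most $\theta^n$ to those ages. So the closed convex set $\mathcal I$ is compact.

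Let $\Lambda_0$ be the set of vectors $\mathbb E\chi(s_{\tau_1})$ over all policies started from $\beta$. For a fixed seed, the initial block is governed by a family of plans $(w_b)_{b\in\mathcal B}$. These families form a compact space, on which
$$\sum_{b,i,j}\beta(b)\,b(i)\,q(j\mid i,w_b)\,\chi(j)$$
is continuous. The set $\Lambda_0$ is the convex hull of its image, and so is compact. Define

$$
\Lambda=\Lambda_0+L_0\operatorname{conv}(\mathcal D\cup\{0\}),\qquad\chi(x)=\sum_i\hat x(e_i)\chi(i),\qquad
\mathcal X'=\{x\in\mathcal I:\chi(x)\in\Lambda\}.
$$

The sets $\Lambda$ and $\mathcal X'$ are convex and compact. We show that $\mathcal X'=\mathcal X(\beta)$.

*Every limit point lies in $\mathcal X'$.* By (19), there are almost surely finitely many exits. So $\chi(s_t)$ is eventually equal to a random vector $\chi_\infty$. Since $\chi(x_T)=\frac1T\sum_{t<T}\mathbb E\chi(s_t)$, every limit point $x$ satisfies
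$$\chi(x)=\mathbb E\chi_\infty=\lim_n\mathbb E\chi(i_n).$$
By (18) and Lemma 2(a), each $\mathbb E\chi(i_n)$ lies in the closed set $\Lambda$. Hence $x\in\mathcal X'$. Together with part (iii), this also gives $\mathcal X(\beta)\subseteq\mathcal X'$.

*Every $x\in\mathcal X'$ lies in $\mathcal X(\beta)$.* Write
$$\chi(x)=v_0+\sum_l\alpha_l\Delta(i_l,w_l),$$
where $v_0\in\Lambda_0$, the sum is finite, $\alpha_l\ge0$ and $\sum_l\alpha_l\le L_0$. Let $y_0$ be the occupation measure of an initial block that realizes $v_0$. Let $y_l$ be that of a block from $e_{i_l}$ with plan $w_l$. Then $y'=y_0+\sum_l\alpha_ly_l$ has mass at most $(1+L_0)/\rho$.

By (F3), the signed measure $\nu=\beta+y'Q-\bar y'$ is carried by the pure beliefs, has $\|\nu\|_1\le1+2L_0$, and gives each cell the same mass as $\hat x$ does. So $\nu-\hat x$ vanishes at states outside the classes and has total mass zero on each class. Matching its positive and negative parts within each class gives

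$$
\nu-\hat x=\sum_k\sum_{i,j\in E_k}c_{ij}\,(\mathbf 1_{e_i}-\mathbf 1_{e_j}),\qquad c_{ij}\ge0,\qquad\sum c_{ij}\le1+L_0 .
$$

For $i,j\in E_k$, let $y_{ij}$ be the occupation measure of $\sigma_k$ from $e_i$ until report $j$. Put $y=y'+\sum c_{ij}y_{ij}$. By (F3) and part (i),
$$\beta+yQ-\bar y=\hat x,\qquad\|y\|_1\le(1+L_0)(1/\rho+H).$$
Thus $(x,y)$ solves (5), which completes the proof of part (iv).

### Proof of part (v)

Let $m=1$. By part (ii), every $x\in\mathcal I$ is carried by $\mathcal K_1$, so $\chi(x)$ is the same for all $x\in\mathcal I$. Since $\mathcal X(\beta)=\mathcal X'$ is nonempty, it equals $\mathcal I$.

The class $E_1$ is closed under all actions. From the first report in $E_1$ onward, all pairs therefore lie in $\mathcal K$. Every earlier time is marked, because it lies in the initial block or in a block that starts outside the only class. Hence (19) bounds the expected number of pairs outside $\mathcal K$. $\square$
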